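\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\phom}{\mathsf{PHom}}
\newcommand{\spin}{\mathsf{Spin}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\U}{{\textstyle\bigsqcup}\,}
\newcommand{\tin}{\mathit{in}}
\newcommand{\tout}{\mathit{out}}
\newcommand{\ts}{\mathsf{s}}
\newcommand{\tx}{\mathsf{x}}
\newcommand{\ty}{\mathsf{y}}
\newcommand{\te}{\mathsf{e}}
\newcommand{\tz}{\mathsf{0}}
\newcommand{\tu}{\mathsf{1}}

\title{Conjunctive Queries on Probabilistic Paths and Trees:\\
Limits of a Feder--Vardi Dichotomy}
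\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amarilli, Monet, and Senellart asked whether the combined complexity of
conjunctive query evaluation on tuple-independent databases obeys a general
dichotomy, analogous to the Feder--Vardi dichotomy for constraint satisfaction.
We study this question for classes defined by finite automata, and answer it
negatively under standard complexity assumptions.

For every $d\geq2$, we give a regular expression that defines periodic paths
over a signature of arity three, such that arbitrary conjunctive queries can be
evaluated on disjoint unions of these paths in time $2^{O(\log^d n)}$, but not in
time $2^{o(\log^d n)}$ unless the Exponential Time Hypothesis fails. Assuming
$\mathrm{FP}\neq\#\mathrm{P}$, we further show that it is undecidable whether
such an expression defines a tractable class. Both results come from an
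equivalence with partition functions on graphs of Collatz-like maps. On binary
signatures, again assuming $\mathrm{FP}\neq\#\mathrm{P}$, we obtain intermediate
problems and undecidability when both queries and instances range over regular
classes of downward trees. By contrast, for arbitrary queries on unions of binary
one-way paths from a regular language, we prove a decidable dichotomy between
PTIME and \#P-hardness.
\end{abstract}

\section{Introduction}

In a \emph{tuple-independent database}, each fact is present with some
probability, independently of the others. Evaluating a Boolean query then means
computing the probability that it holds. The theory of this problem is built
around dichotomies. Every fixed union of conjunctive queries is either in PTIME
or \#P-hard, and we can decide which~\cite{DS12}. On binary signatures, the
dichotomy extends to all homomorphism-closed queries~\cite{AC22}.

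Less is known in \emph{combined complexity}, where the query is part of the
input. Amarilli, Monet, and Senellart~\cite{AMS17} introduced the problem
$\phom(\calG,\calH)$, in which a conjunctive query from a class~$\calG$ is
evaluated on a probabilistic instance from a class~$\calH$. They examined several
classes of paths and trees, and found every case to be in PTIME or \#P-hard.
Their paper ends by asking whether there is a general dichotomy, which would be a
probabilistic counterpart of the conjecture of Feder and Vardi~\cite{FV98} on
constraint satisfaction problems (CSP).

The Feder--Vardi conjecture has since been proved~\cite{Bul17,Zhu20}, and
counting CSP also has a decidable dichotomy~\cite{Bul13,DR13}. This paper shows
that probabilistic evaluation behaves differently. Under standard assumptions,
intermediate complexity already arises on periodic paths of ternary facts, where
non-probabilistic evaluation is easy.

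\paragraph*{Related work.}
Work on combined complexity after~\cite{AMS17} has addressed
approximation~\cite{vBM23,AvBGM}, and length-constrained path queries on graphs of
bounded treewidth~\cite{AMS26}. These papers classify specific families of
problems. To our knowledge, no case of $\phom$ with tight quasi-polynomial
complexity was known.

For homomorphism problems parameterized by \emph{arbitrary} decidable classes,
Ladner's diagonalization~\cite{Lad75} is known to rule out
dichotomies~\cite{BG08,CTW08}. The resulting classes are defined by a Turing
machine that inspects the size of the input. Such arguments do not directly apply
to classes defined by finite automata, whose members can be pumped.

We borrow several ideas. Conway~\cite{Con72} showed that maps which are affine on
residue classes can simulate counter machines, and the rules that we use resemble
the class transpositions of Kohl~\cite{Koh10}. Arranging integers in grids
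according to their prime factorization is classical, see, e.g.,~\cite{GWS77}.
Our tight lower bounds rely on the cube wiring theorem of de Berg et
al.~\cite{BBKMZ20}.

\paragraph*{Problem statement.}
The question of~\cite{AMS17} does not specify a family of classes, so we must
choose one. In CSP, the query is arbitrary and the instance is a fixed finite
structure. This literal reading has little probabilistic content: a fixed
instance has constantly many possible worlds, so by~\cite{Bul17,Zhu20} the
problem is in PTIME if all of them have a tractable CSP, and NP-hard otherwise.
At the other extreme, arbitrary classes allow diagonalization.

We therefore consider infinite classes that have a finite-state description,
namely, \emph{regular} classes of paths and trees. All the classes of paths and
trees in~\cite{AMS17} are regular. As in CSP, our main setting leaves the queries
unrestricted.

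\paragraph*{Results.}
Table~\ref{tab:results} summarizes our results. After the preliminaries of
Section~\ref{sec:prelim}, we study paths of arity three in
Section~\ref{sec:ternary}. We describe them by words, in which each letter stands
for one fact. Consider the disjoint unions of paths from the language
\[
  \ts\,\tx^*\te_x\;+\;\ts\,\ty^*\te_y\;+\;
  \ts\,\bigl(\tu^*+(\tu\tz)^*+(\tu\tz\tz)^*+(\tu\tz\tz\tz\tz)^*\bigr)\,\te .
\]
We show that conjunctive queries can be evaluated on these instances in time
$n^{O(\log n)}$, and that this is optimal under the Exponential Time Hypothesis
(ETH). Removing the term $(\tu\tz\tz\tz\tz)^*$ makes the problem tractable. Adding
one term for each further prime gives, under ETH, an infinite hierarchy of
complexities $2^{\Theta(\log^d n)}$ (Theorem~\ref{thm:hierarchy}). No
diagonalization is involved. A dichotomy for these classes would put all of \#P
in subexponential time (Corollary~\ref{cor:nodicho}). Moreover, if
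$\mathrm{FP}\neq\#\mathrm{P}$, no algorithm can recognize the tractable periodic
classes (Theorem~\ref{thm:undec}).

The explanation is that a query can move along two periodic paths at different
speeds, and thereby correlate a path of length~$m$ with one of length~$2m$
or~$3m$. For our classes, we determine \emph{all} the correlations that
conjunctive queries can create. They form a graph on the integers, and query
evaluation is equivalent to computing partition functions on this graph
(Theorem~\ref{thm:transfer}).

We then return to binary signatures. In Section~\ref{sec:trees}, we show that
pairs of regular classes of downward trees can express partition functions on any
PTIME-decidable class of connected cubic graphs (Theorem~\ref{thm:trees}). Hence,
they have no dichotomy unless $\mathrm{FP}=\#\mathrm{P}$. In
Section~\ref{sec:words}, we prove that a decidable dichotomy does hold for
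arbitrary queries on unions of one-way paths from a regular language
(Theorem~\ref{thm:words}). We conclude in Section~\ref{sec:conclusion}.

\begin{table}[t]
\caption{Dichotomy between PTIME and \#P-hardness for regular classes}
\label{tab:results}
\centering\small
\begin{tabular}{llllc}
\toprule
Instances & Queries & Dichotomy & Tractability & Section\\
\midrule
unions of periodic paths, arity 3 & all & no$^{\dagger}$ & undecidable & \ref{sec:ternary}\\
downward trees, arity 2 & regular class & no & undecidable & \ref{sec:trees}\\
unions of one-way paths, arity 2 & all & yes & decidable & \ref{sec:words}\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize The table assumes $\mathrm{FP}\neq\#\mathrm{P}$. The entry
marked $\dagger$ assumes that \#P is not in subexponential time.}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Probabilistic homomorphism.}
A \emph{structure} is a finite set of facts over a fixed finite relational
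signature. We identify Boolean conjunctive queries with structures, and then
speak of \emph{atoms} and \emph{variables}. We write $G\leadsto H$ if $G$ has a
homomorphism to~$H$. A \emph{probabilistic instance} is a structure~$H$ with a
rational probability on each fact. Keeping the facts independently with these
probabilities gives a random \emph{possible world}. The problem
$\phom(\calG,\calH)$ asks, given $G\in\calG$ and a probabilistic instance
$H\in\calH$, for the probability that $G$ has a homomorphism to the possible
world. We write $\All$ for the class of all structures.

Running times are measured in the total bit size~$n$ of the input. Reductions are
polynomial-time Turing reductions, and $\equiv$ denotes equivalence under them.
By $\mathrm{FP}\neq\#\mathrm{P}$, we mean that some \#P function is not computable
in PTIME. We use the following consequence of ETH~\cite{IPZ01}: the largest size
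of an independent set, in a graph with $m$ edges and no isolated vertex, cannot be
computed in time $2^{o(m)}$.

\paragraph*{Paths and languages.}
A \emph{tile} is a fact over the placeholders $\tin$, $\tout$, and~$\ast$, in
which $\tin$ and $\tout$ both occur. A word $z$ of tiles defines the
\emph{path}~$[z]$: we take a fresh copy of each tile, and identify the element
$\tout$ of each copy with the element $\tin$ of the next. Only consecutive facts
share an element. Hence, the connected sets of facts of~$[z]$ are the occurrences
of the \emph{factors} (contiguous subwords) of~$z$. For a language~$L$, we write
$\U L$ for the class of disjoint unions of paths $[z]$ with $z\in L$, with
repetitions allowed. Tiles of the form $R(\tin,\tout)$ give the labeled
\emph{one-way paths} of~\cite{AMS17}.

\begin{definition}
A language is \emph{periodic} if it is a finite union $\bigcup_i u_ip_i^*w_i$,
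where $u_i,p_i,w_i$ are words and $p_i$ is non-empty. Relative to this
expression, a word is \emph{one-ended} if it is a factor of a word in some
$u_ip_i^*$ or in some $p_i^*w_i$.
\end{definition}

A \emph{chain} is a sequence of words $C(0),C(1),\ldots$ where $C(t)$ has
length~$t$ and is a factor of $C(t+1)$. The one-ended words are the members of
finitely many chains $C_1,\ldots,C_r$. Indeed, the infinite word
$u_ip_ip_i\cdots$ has finitely many distinct suffixes, the prefixes of each suffix
form a chain, and $\cdots p_ip_iw_i$ is symmetric.

A word \emph{survives} in a possible world if all facts of one of its occurrences
are kept. The \emph{profile} of the world is the vector $(t_1,\ldots,t_r)$, where
$t_j$ is the largest $t$ such that $C_j(t)$ survives. It determines which
one-ended words survive. As $r$ is constant, an instance has polynomially many
profiles, and the profile of a disjoint union is the coordinatewise maximum of the
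profiles of its parts.

\begin{lemma}\label{lem:profile}
Fix a periodic language. Given a probabilistic path and constantly many
occurrences of factors in it, we can compute in PTIME the joint distribution of
the profile and of the set of these occurrences that are entirely kept.
\end{lemma}
\begin{proof}
Scan the path from left to right. Maintain the joint distribution of these two
values on the prefix read so far, together with the starting position of the
current run of kept facts. There are polynomially many states, and the next state
is determined by the current one and by whether the next fact is kept.
\end{proof}

\paragraph*{Spin systems.}
A \emph{spin system} on a finite undirected graph $(V,E)$ consists of a rational
weight $(\omega_u(0),\omega_u(1))$ for each vertex, and of a rational $2\times2$
matrix $M_{uv}$ for each edge, whose endpoints are ordered arbitrarily. Its
\emph{partition function} is
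\[
  Z=\sum_{\sigma\in\{0,1\}^V}\ \prod_{u\in V}\omega_u(\sigma_u)
  \prod_{uv\in E}M_{uv}(\sigma_u,\sigma_v).
\]
For example, with weights $(1,\lambda)$ and matrices
$\bigl(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\bigr)$, we obtain the sum of
$\lambda^{|I|}$ over all independent sets~$I$. Parallel edges can be merged by
multiplying their matrices entrywise.

We use two standard facts. First, given a tree decomposition of width~$k$, dynamic
programming computes $Z$ in time $2^{O(k)}n^{O(1)}$. Second, given a model of $K$
as a minor of~$\Gamma$, any system on~$K$ can be turned into a system on a
subgraph of~$\Gamma$ with the same partition function. To do so, put identity
matrices on a spanning tree of each branch set, and put the original weight on one
of its vertices and $(1,1)$ on the others.

The next lemma will let us realize spin systems with actual probabilities.

\begin{lemma}\label{lem:interp}
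Fix a rational $2\times2$ matrix~$J$, a rational $\varepsilon>0$, and
$\eta\in\{1,-1\}$. Computing the partition function of a system reduces in PTIME
to the same task for systems on the same graph, with isolated vertices removed, in
which all weights are $(1,\eta)$ and all matrices are entrywise within
$\varepsilon$ of~$J$.
\end{lemma}
\begin{proof}
Isolated vertices contribute a known factor. For every other vertex~$u$, we
multiply $(\omega_u(0),\eta\,\omega_u(1))$ into the matrix of one incident edge,
and give $u$ the weight $(1,\eta)$. Now replace each matrix $M$ by $J+\tau(M-J)$.
The partition function becomes a polynomial in~$\tau$ of degree at most~$|E|$. We
evaluate it at $|E|+1$ sufficiently small rationals, which have polynomial bit
size, and interpolate to get its value at $\tau=1$.
\end{proof}

\section{Periodic Paths of Arity Three}\label{sec:ternary}

In this section, the signature consists of a binary relation~$S$ and of ternary
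relations $F$ and~$E$. We use eight tiles:
\[
\begin{array}{lll}
\ts=S(\tin,\tout) & \tz=F(\tin,\ast,\tout) & \tu=F(\ast,\tin,\tout)\\[2pt]
& \tx=F(\tin,\tin,\tout) & \ty=F(\tout,\tin,\tout)\\[2pt]
\te=E(\tin,\tin,\tout)\quad & \te_x=E(\tin,\ast,\tout)\quad & \te_y=E(\ast,\tin,\tout).
\end{array}
\]
For $m\in\NN$ and $w\in\{\tz,\tu\}^*$, we let
\[
  X_m=[\ts\,\tx^m\te_x],\qquad Y_m=[\ts\,\ty^m\te_y],\qquad P_w=[\ts\,w\,\te].
\]
We write $|w|_1$ for the number of letters $\tu$ in~$w$. Intuitively, when a query
spells a binary word, the paths $X_m$ measure its length and the paths $Y_m$ count
its letters~$\tu$.

\begin{definition}
A \emph{template} $T$ is a finite set of pairs $(p,p')$, where $p$ is a word over
$\{\tz,\tu\}$ starting with~$\tu$, and $p'$ is a possibly empty prefix of~$p$. It
defines the periodic languages
\[
  W_T=\bigcup_{(p,p')\in T}p^*p'
  \qquad\text{and}\qquad
  L_T=\ts\,\tx^*\te_x\ \cup\ \ts\,\ty^*\te_y\ \cup\bigcup_{(p,p')\in T}\ts\,p^*p'\te .
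\]
The infinite bipartite graph $\Gamma_T$ has vertices $X_m$ and $Y_m$ for
$m\in\NN$, and an edge between $X_{|w|}$ and $Y_{|w|_1}$ for each $w\in W_T$. We
write $\Gamma_T[N]$ for its restriction to indices $m\leq N$. The problem
$\spin(\Gamma_T)$ asks, given $N$ in unary, for the partition function of a given
system on a subgraph of~$\Gamma_T[N]$.
\end{definition}

In the paths $X_m$, $Y_m$, and $P_w$, no two facts of the same relation agree on
any column. A homomorphism from a connected query is thus determined by the image
of one atom, so non-probabilistic evaluation on $\U L_T$ and its substructures is
in PTIME for arbitrary queries. The probabilistic problem is characterized as
follows:

\begin{theorem}\label{thm:transfer}
For every template $T$, we have $\phom(\All,\U L_T)\equiv\spin(\Gamma_T)$.
\end{theorem}

We first prove this equivalence, and then apply it to specific templates.

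\subsection{Equivalence with Spin Systems}

We call a connected query \emph{anchored} if it has an $S$-atom and an $E$-atom.
Its image in a path is connected and contains the first and last facts, so it is
the entire path. The main point is that anchored queries match very few paths,
even though they may branch and have cycles:

\begin{lemma}\label{lem:anchored}
Let $G$ be an anchored query, and let $\mathcal{M}(G)$ be the set of paths of the
form $X_m$, $Y_m$, or $P_w$ to which it has a homomorphism. If $\mathcal{M}(G)$
has more than one element, then it is $\{P_w,X_{|w|}\}$ or $\{P_w,Y_{|w|_1}\}$ for
some~$w$.
\end{lemma}
\begin{proof}
To any structure we associate a labeled digraph: each fact $F(a,b,c)$ gives a
$\tz$-edge from $a$ to~$c$ and a $\tu$-edge from $b$ to~$c$. Homomorphisms preserve
these edges. Walks may follow edges in both directions. The \emph{label} of a walk
is the product of its edge labels in the free group on $\{\tz,\tu\}$, where edges
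followed backwards are inverted.

Take a shortest sequence of atoms of~$G$ that goes from an $S$-atom to an $E$-atom
and in which consecutive atoms share a variable. Its inner atoms are $F$-atoms.
Let $a$ be a variable shared by its first two atoms, and $b$ a variable shared by
its last two, with $a=b$ if there are only two atoms. The digraph of~$G$ then has
a walk from $a$ to~$b$. Let $g$ be its label, and let $\kappa$ be a column in which
$b$ occurs in the $E$-atom. Both $g$ and $\kappa$ depend only on~$G$.

In a path, number by $0,1,\ldots,m$ the elements shared by consecutive facts. A
homomorphism from~$G$ must send $a$ to~$0$ and $b$ to~$m$, so the path has a walk
with label~$g$ from $0$ to~$m$. We examine the three kinds of paths.
\begin{itemize}
\item In $X_m$, all edges go from some $i$ to $i+1$. So $m$ is the total exponent
sum of~$g$. Also, the tile $\te_x$ forces $\kappa=1$.
\item In $Y_m$, the $\tu$-edges go from $i$ to $i+1$ and the $\tz$-edges are
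loops. So $m$ is the exponent sum of $\tu$ in~$g$. Also, the tile $\te_y$ forces
$\kappa=2$.
\item In $P_w$, each $F$-fact adds two edges and two new elements to the digraph,
which is therefore an oriented tree. All walks from $0$ to $|w|$ have the same
label, so $g=w$.
\end{itemize}
Thus $\mathcal{M}(G)$ contains at most one path of each kind, and it cannot contain
both an $X_m$ and a~$Y_{m'}$. If it contains $P_w$, then $g=w$, which determines
the index of the other path.
\end{proof}

We can now show the upper bound:

\begin{proposition}\label{prp:upper}
$\phom(\All,\U L_T)$ reduces in PTIME to $\spin(\Gamma_T)$.
\end{proposition}
\begin{proof}
Let $G$ be the query, and let $H$ be the instance, with $N$ facts. The query holds
iff all its connected components hold.

Consider first a component $G'$ that is not anchored. Its image is an occurrence
of a factor that omits the first or the last letter of a word of~$L_T$. Such a
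factor is one-ended; here we use that $p'$ is a prefix of~$p$. Hence $G'$ holds in
a world of profile~$t$ iff $G'\leadsto[C_j(t_j)]$ for some~$j$, which we can test
in PTIME. Call $t$ \emph{good} if this test succeeds for all non-anchored
components.

Let $\mathcal{A}$ be the event that all anchored components hold. Let $D(t)$ be the
probability that $\mathcal{A}$ holds and that the profile is coordinatewise at
most~$t$; this is $0$ if $t$ has a negative coordinate. By inclusion--exclusion,
the answer is
\[
  \sum_{t\text{ good}}\ \sum_{\delta\in\{0,1\}^r}(-1)^{\delta_1+\cdots+\delta_r}D(t-\delta).
\]
It remains to write each $D(t)$ as a partition function.

For each path $Q$ that occurs as a component of~$H$, let $\sigma_Q$ be $1$ if some
copy of~$Q$ is entirely kept, and $0$ otherwise. Let $\omega_Q(i)$ be the
probability that $\sigma_Q=i$ and that all copies of~$Q$ have profile at most~$t$.
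We can compute these numbers by Lemma~\ref{lem:profile} and independence. For the
paths $X_m$ and $Y_m$ with $m\leq N$ that do not occur, we set $\omega_Q=(1,0)$.
An anchored component $G'$ holds iff $\sigma_Q=1$ for some $Q\in\mathcal{M}(G')$
that occurs in~$H$, and we can compute this clause in PTIME. By independence,
$D(t)$ is the sum of $\prod_Q\omega_Q(\sigma_Q)$ over the assignments $\sigma$ that
satisfy all these clauses.

If a clause is empty, then $D(t)=0$. Unit clauses can be absorbed into the
weights. By Lemma~\ref{lem:anchored}, every other clause links some $P_w$ to
$X_{|w|}$ or to $Y_{|w|_1}$. So we can sum out each variable $\sigma_{P_w}$
separately, which leaves a $2\times2$ matrix on the edge between $X_{|w|}$ and
$Y_{|w|_1}$. The result is a spin system on a subgraph of~$\Gamma_T[N]$.
\end{proof}

For the converse, unions of path queries suffice:

\begin{proposition}\label{prp:lower}
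$\spin(\Gamma_T)$ reduces in PTIME to $\phom(\All,\U L_T)$.
\end{proposition}
\begin{proof}
Let $w\in W_T$. The query $[\ts\,w\,\te_x]$ maps fact by fact to $P_w$ and to
$X_{|w|}$, by sending $\ast$ to $\tin$ where needed. Likewise, $[\ts\,w\,\te_y]$
maps to~$P_w$. It also maps to $Y_{|w|_1}$, by sending the element reached after a
prefix $u$ of~$w$ to $j=|u|_1$. Indeed, a tile $\tu$ read at~$j$ maps to
$F(j+1,j,j+1)$, and a tile $\tz$ read at~$j$ maps to $F(j,j-1,j)$. The latter fact
exists because $w$ starts with~$\tu$, so that $j\geq1$. By
Lemma~\ref{lem:anchored}, these two queries match no other path.

We apply Lemma~\ref{lem:interp} with
$J=\bigl(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\bigr)$,
$\varepsilon=1/10$, and $\eta=1$. Every matrix is now positive, and can be written
as
\[
  M_e(i,j)=c_e\,a_e^{\,i}\,b_e^{\,j}\,\pi_e^{\,1-ij},
  \qquad\text{where }\ \pi_e=\frac{M_e(0,1)\,M_e(1,0)}{M_e(0,0)\,M_e(1,1)}<1 .
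\]
Here $a_e=M_e(1,0)/M_e(0,0)$, $b_e=M_e(0,1)/M_e(0,0)$, and $c_e=M_e(0,0)/\pi_e$.
For each vertex~$u$, let $\lambda_u>0$ be the product of the factors $a_e$ or $b_e$
that its incident edges attach to it.

For each edge~$e$, choose a word $w_e\in W_T$ that defines it. The instance has one
copy of the path~$u$ for each vertex~$u$, whose first fact has probability
$\lambda_u/(1+\lambda_u)$. It also has one copy of $P_{w_e}$ for each edge~$e$,
whose first fact has probability~$\pi_e$. All other facts are certain. The query is
the disjoint union of all $[\ts\,w_e\te_x]$ and all $[\ts\,w_e\te_y]$. Both have
polynomial size because $N$ is given in unary.

Let $\sigma_u$ indicate whether the path $u$ is entirely kept. Conditionally
on~$\sigma$, the two components for an edge $e=uv$ both hold with probability
$\pi_e^{1-\sigma_u\sigma_v}$, independently across edges. Hence $Z$ is the
probability of the query multiplied by $\prod_ec_e\prod_u(1+\lambda_u)$.
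\end{proof}

This proves Theorem~\ref{thm:transfer}.

Disconnectedness is not essential here. Suppose that we glue all paths of the
instance at the element $\tin$ of their first tile. Proposition~\ref{prp:lower}
then holds with connected queries, by gluing the query in the same way.
Proposition~\ref{prp:upper} also still holds. If a variable occurs both in the
first column of~$S$ and in some other column, then the answer is~$0$. Otherwise,
we replace each occurrence in that column by a fresh variable and unglue the
instance, which does not change the answer. So all results of this section have a
version for connected queries on connected instances.

\subsection{A Quasi-Polynomial Hierarchy}

For $d\geq1$, let $q_1,\ldots,q_{d+1}$ be the first $d+1$ primes. Let $T_d$ be the
template that pairs each word $\tu\tz^{q-1}$, for $q\in\{1,q_1,\ldots,q_{d+1}\}$,
with the empty prefix. The language shown in the introduction is~$L_{T_2}$.

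\begin{theorem}\label{thm:hierarchy}
For every $d\geq1$, the problem $\phom(\All,\U L_{T_d})$ can be solved in time
$2^{O(\log^dn)}$. For $d\geq2$, it cannot be solved in time $2^{o(\log^dn)}$ unless
ETH fails.
\end{theorem}

We use the following result of de Berg et al.~\cite{BBKMZ20}. As we need the minor
to be computable, we recall a construction in Appendix~\ref{apx:wiring}.

\begin{lemma}[\cite{BBKMZ20}]\label{lem:wiring}
Fix $d\geq2$. Every graph with $m$ edges and no isolated vertex is a minor of the
$(d+1)$-dimensional grid of side $O(m^{1/d})$, and a model can be computed in PTIME.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
In $\Gamma_{T_d}$, the vertex $Y_j$ is adjacent to $X_j$ and to each $X_{q_ij}$.
Contracting the edges $X_jY_j$ gives the graph on~$\NN$ with edges $\{j,q_ij\}$.
Apart from~$0$, each of its components consists of the numbers
$j_0q_1^{a_1}\cdots q_{d+1}^{a_{d+1}}$ for some $j_0$ coprime to all the~$q_i$. This
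component is a $(d+1)$-dimensional grid with coordinates $(a_1,\ldots,a_{d+1})$.

For numbers up to~$N$, all coordinates are at most $\log_2N$. Listing each
component in lexicographic order thus gives a path decomposition of width
$O(\log^dN)$, and undoing the contractions only doubles the size of the bags. The
upper bound follows from Proposition~\ref{prp:upper}.

Conversely, let $K$ be a graph with $m$ edges and no isolated vertex. By
Lemma~\ref{lem:wiring}, it is a minor of a grid of side $k=O(m^{1/d})$. Hence it is
a minor of $\Gamma_{T_d}[N]$ for $N=(q_1\cdots q_{d+1})^k$. By
Proposition~\ref{prp:lower}, we obtain:
\begin{quote}
($\star$) computing the partition function of a system on~$K$, with entries of bit
size $m^{O(1)}$, reduces in time $2^{O(m^{1/d})}$ to $\phom(\All,\U L_{T_d})$.
\end{quote}
Take the system that sums $\lambda^{|I|}$ over the independent sets~$I$, with
$\lambda=2^{2m+1}$. As $K$ has fewer than $\lambda$ independent sets, their largest
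size is $\lfloor\log_\lambda Z\rfloor$. An algorithm for $\phom$ in time
$2^{o(\log^dn)}$ would compute this size in time $2^{o(m)}$, contradicting ETH.
\end{proof}

Under ETH, the problems for $d\geq2$ are thus pairwise inequivalent, and none is in
PTIME or \#P-hard. A much weaker assumption suffices to exclude a dichotomy:

\begin{corollary}\label{cor:nodicho}
If each problem $\phom(\All,\U L_{T_d})$ is in PTIME or \#P-hard, then every \#P
function can be computed in time $2^{O(n^\varepsilon)}$ for every $\varepsilon>0$.
\end{corollary}
\begin{proof}
If one of these problems is \#P-hard, then Theorem~\ref{thm:hierarchy} puts \#P in
quasi-polynomial time. Otherwise, they are all in PTIME. By ($\star$), we can then
count independent sets in time $2^{O(m^{1/d})}$ for every~$d$, and this problem is
\#P-hard~\cite{PB83}.
\end{proof}

\subsection{Undecidability}

Even without a dichotomy, one could hope for an effective description of the
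tractable classes. We now rule this out as well. We say that a deterministic
two-counter machine \emph{accepts} if, started with both counters at zero, it
reaches its halting state with both counters at zero. Acceptance is
undecidable~\cite{Min67}.

\begin{theorem}\label{thm:undec}
Given a two-counter machine, we can compute a template~$T$ such that
$\phom(\All,\U L_T)$ is \#P-hard if the machine accepts, and is in PTIME otherwise.
Hence, if $\mathrm{FP}\neq\#\mathrm{P}$, it is undecidable whether
$\phom(\All,\U L)$ is in PTIME for a given periodic language~$L$ over our eight
tiles.
\end{theorem}

We first introduce a more convenient way to specify the graphs~$\Gamma_T$.

\begin{definition}
A \emph{rule system} consists of a finite set $Q$ of states and of finitely many
rules of the form $(q,an+b)\sim(q',a'n+b')$, with $q,q'\in Q$ and with integers
$0\leq b<a$ and $0\leq b'<a'$. Its \emph{graph} is the multigraph on $Q\times\NN$
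that has one edge between the two sides of each rule, for each $n\in\NN$. We call
the second component of a vertex its \emph{value}.
\end{definition}

\begin{lemma}\label{lem:rules}
Given a rule system with graph~$\Lambda$, we can compute a template~$T$ such that,
up to isolated vertices, $\Gamma_T$ is obtained from~$\Lambda$ by subdividing each
edge once (a loop becomes a pendant edge). Indices in $\Gamma_T$ are linearly
bounded in the corresponding values.
\end{lemma}
\begin{proof}
Number the states from~$0$ and encode $(q,m)$ as $|Q|m+q$. This preserves the form
of the rules, so we may assume that there is only one state. Let $\rho$ be the
number of rules, let $\mu$ be the largest coefficient $a$ or~$a'$, and let
$A=2\mu+\rho$. For each side $an+b$ of the $j$-th rule, let $B_j=\mu+j$, and add
to~$T$ the pair $(p,p')$ where
\[
  p'=\tu^{b+1}\,\tz^{B_j-b-1},\qquad p=p'\;\tu^{a-b-1}\,\tz^{A-B_j-(a-b-1)}.
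\]
The word $p^np'$ has length $An+B_j$ and contains $an+b+1$ letters~$\tu$. The $B_j$
are distinct modulo~$A$. So the neighbors of $X_{An+B_j}$ are exactly $Y_{an+b+1}$
and $Y_{a'n+b'+1}$, and the claim follows by identifying each vertex $m$
of~$\Lambda$ with~$Y_{m+1}$.
\end{proof}

Next, we need a rule system that is \#P-hard. The grids used above have logarithmic
side, so they are too small for this. Let $\Lambda_0$ be the graph with states
$\mathrm{R}$ and $\mathrm{C}$ and with the following edges, for all $m\in\NN$:
\[
(\mathrm{R},m)\sim(\mathrm{R},\lfloor m/2\rfloor),\quad
(\mathrm{R},m)\sim(\mathrm{C},m),\quad
(\mathrm{C},m)\sim(\mathrm{C},\lfloor 3m/2\rfloor),\quad
(\mathrm{C},m)\sim(\mathrm{C},\lfloor 3m/4\rfloor).
\]
Distinguishing the residues of $m$ modulo $2$ or~$4$ shows that $\Lambda_0$ is the
graph of a rule system. To analyze it, we use a special case of Baker's
theorem~\cite[Theorem~3.1]{Bak75}: there is a constant~$c$ such that
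$|j\ln3-i\ln2|\geq(2+|i|+|j|)^{-c}$ for all integers $(i,j)\neq(0,0)$.

\begin{lemma}\label{lem:biclique}
Given $k\geq2$, we can compute in time $k^{O(1)}$ a model of the complete bipartite
graph $K_{k,k}$ as a minor of~$\Lambda_0$, in which all values are at most
$k^{O(1)}$.
\end{lemma}
\begin{proof}
Let $\xi_0=1$. Let $\xi_{j+1}=\frac32\xi_j$ if this number is less than~$2$, and
$\xi_{j+1}=\frac34\xi_j$ otherwise. Then $\xi_j\in[1,2)$, and $\xi_j=3^j/2^{i}$ for
some $0\leq i\leq2j$. Let $\delta$ be the least distance between two of the numbers
$\xi_0,\ldots,\xi_{k-1},2$. These distances are at least the distances between the
logarithms, so Baker's theorem gives $\delta\geq k^{-O(1)}$.

Let $\beta=2^h$ satisfy $4k^3<\beta\leq8k^3$. We choose an integer
$M\geq2\beta/\delta$ such that none of the intervals
\[
  I_j=\bigl(\,\xi_jM,\ \xi_j(M+k^2)\,\bigr],\qquad 0\leq j<k,
\]
contains a multiple of~$\beta$. For each~$j$, the forbidden values of~$M$ lie in
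half-open intervals of length~$k^2$ that recur with period $\beta/\xi_j>\beta/2$.
Among any $\beta/2$ consecutive integers, at most $2k^3<\beta/2$ are thus forbidden
in total. So we can find $M\leq k^{O(1)}$ by trial.

\emph{Rows.} All integers $m\in I_j$ have the same quotient $\lfloor m/\beta\rfloor$,
namely $r_j=\lfloor\xi_jM/\beta\rfloor$. We define row~$j$ to be the set of vertices
$(\mathrm{R},\lfloor m/2^i\rfloor)$, for integers $m\in I_j$ and $0\leq i\leq h$. It
is connected, and it consists of descendants of~$r_j$ in the tree where the parent
of $m$ is $\lfloor m/2\rfloor$. As $\delta M/\beta\geq2$, the $r_j$ are distinct and
\[
  r_0\ \leq\ r_j\ \leq\ (2-\delta)M/\beta\ \leq\ 2M/\beta-2\ <\ 2r_0 .
\]
So no $r_j$ is an ancestor of another, and the rows are disjoint.

\emph{Columns.} For $1\leq i\leq k$, let $m_{i,0}=M+ki$ and
$m_{i,j+1}=\lfloor m_{i,j}\,\xi_{j+1}/\xi_j\rfloor$. We define column~$i$ to be the
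set of vertices $(\mathrm{C},m_{i,j})$ for $0\leq j<k$, which is connected. Each
rounding decreases the ratio $m_{i,j}/\xi_j$ by less than~$1$, so
\[
  M+k(i-1)\ <\ m_{i,j}/\xi_j\ \leq\ M+ki .
\]
Hence, for fixed~$j$, the $m_{i,j}$ are distinct elements of~$I_j$. The intervals
$I_j$ are disjoint because the $r_j$ are distinct, so the columns are disjoint.
Finally, column~$i$ is adjacent to row~$j$ through the edge
$(\mathrm{R},m_{i,j})\sim(\mathrm{C},m_{i,j})$.
\end{proof}

We now replace each edge of~$\Lambda_0$ by a connection that exists only if the
machine accepts.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
The machine has distinct states $\mathit{start}$ and $\mathit{halt}$. Each state
other than $\mathit{halt}$ has one instruction, which is an increment or a
conditional decrement. Following~\cite{Min67,Con72}, we store the two counters as
the exponents of the primes $\pi=2$ and $\pi=3$ in the value. An increment from $q$
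to~$q'$ becomes the rule $(q,n)\sim(q',\pi n)$. A conditional decrement from $q$
to~$q'$, which goes to $q''$ when the counter is zero, becomes the rules
$(q,\pi n)\sim(q',n)$ and $(q,\pi n+b)\sim(q'',\pi n+b)$ for $0<b<\pi$.

We replace each rule $\ell(n)\sim r(n)$ of~$\Lambda_0$ by a private copy of the
states and rules of the machine, together with two \emph{attachment} rules:
\[
  \ell(n)\sim(\mathit{start},6n+1)\qquad\text{and}\qquad(\mathit{halt},6n+1)\sim r(n).
\]
Let $\Lambda$ be the graph of the resulting system, and let $T$ be given by
Lemma~\ref{lem:rules}. By Theorem~\ref{thm:transfer}, it suffices to classify
$\spin(\Gamma_T)$.

Suppose that the machine accepts. As $6n+1$ is coprime to~$6$, the accepting run
gives a path from $(\mathit{start},6n+1)$ to $(\mathit{halt},6n+1)$, of constant
length and with values $O(n+1)$. These paths are disjoint, because the machine rules
preserve the largest divisor of the value that is coprime to~$6$. So $\Lambda$
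contains a subdivision of~$\Lambda_0$ with linearly bounded values. By
Lemma~\ref{lem:biclique}, we can find any $k$-vertex bipartite graph in PTIME as a
minor of $\Gamma_T[k^{O(1)}]$. Counting independent sets in bipartite graphs is
\#P-hard~\cite{PB83}, hence so is $\spin(\Gamma_T)$.

Suppose now that the machine does not accept. Consider a connected component of
the subgraph induced by the machine states, and orient its edges from the left side
to the right side of the rules. Each vertex has at most one outgoing edge, so the
component has at most one cycle. By the invariant above, it can only be attached at
$(\mathit{start},6n+1)$ and $(\mathit{halt},6n+1)$ for a single~$n$. If it contains
the second vertex, which has no outgoing edge, then all its vertices lead to that
vertex, so it does not contain the first. Each component thus has at most one
attachment edge, and all attachment edges are bridges. Hence the finite subgraphs
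of~$\Lambda$, and those of~$\Gamma_T$, have treewidth at most~$2$, and
$\spin(\Gamma_T)$ is in PTIME.
\end{proof}

\section{Regular Classes of Downward Trees}\label{sec:trees}

We now move to edge-labeled graphs, the setting of~\cite{AMS17}, and we restrict the
queries as well as the instances. A \emph{downward tree} is a rooted tree whose
edges point away from the root. A class of such trees is \emph{regular} if it is
recognized by a finite tree automaton, or equivalently, if it is definable in monadic
second-order logic. On the class of all labeled downward trees, $\phom$ is
\#P-hard~\cite{AMS17}. We show that its regular subproblems are very expressive.
For a class $\calK$ of graphs, let $\spin(\calK)$ be the problem of computing
partition functions on graphs of~$\calK$, with output~$0$ on other inputs.

\begin{theorem}\label{thm:trees}
Let $\calK$ be a PTIME-decidable class of connected cubic graphs. There are regular
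classes $\calG$ and $\calH$ of labeled downward trees such that
$\phom(\calG,\calH)\equiv\spin(\calK)$. They can be computed from a PTIME algorithm
for~$\calK$.
\end{theorem}

The proof goes through machines with two stacks. A \emph{configuration} is a triple
$(q,u,v)$, where $q$ is a state, $u\in{\triangleleft}\{0,1\}^*$, and
$v\in{\triangleright}\{0,1\}^*$. A \emph{rule} $(q,\alpha,\beta)\to(q',\alpha',\beta')$
gives the \emph{transitions} from $(q,u\alpha,v\beta)$ to $(q',u\alpha',v\beta')$.
Rules preserve the bottom markers, and we require $q\neq q'$, which we can ensure by
adding intermediate states. Let $\Delta$ be the undirected graph of all transitions,
including those between unreachable configurations. Let $\spin(\Delta)$ be the
problem of computing partition functions on finite subgraphs of~$\Delta$, whose
vertices are given as configurations.

\begin{lemma}\label{lem:stacks}
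For $\calK$ as in Theorem~\ref{thm:trees}, we can compute a two-stack machine such
that $\spin(\Delta)\equiv\spin(\calK)$.
\end{lemma}
\begin{proof}
Fix injective binary encodings, and define a PTIME function $f(z,b)$ of a binary word
and a bit. If $z$ encodes a graph $K\in\calK$ together with an edge $\{v_0,v_1\}$
of~$K$, where $v_0<v_1$, then we call $z$ \emph{valid}, and $f(z,b)$ is $0$ followed by
the code of $(K,v_b)$. Otherwise, $f(z,b)=1bz$. Two stacks can simulate a tape, so
some deterministic machine goes in polynomial time from each \emph{initial}
configuration $(\mathit{in}_b,{\triangleleft}z,{\triangleright})$ to
$(\mathit{out},{\triangleleft}f(z,b),{\triangleright})$. We can assume that no rule
leaves $\mathit{out}$ or enters $\mathit{in}_0$ or $\mathit{in}_1$. We add a new state
and two rules, which lead from the \emph{fork}
$(\mathit{fork},{\triangleleft}z,{\triangleright})$ to the two initial configurations
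for~$z$.

If we remove the forks, every configuration has at most one successor, so each
component has at most one cycle. The components that contain initial configurations
are trees, one for each value of~$f$, and the initial configurations are leaves. Now
put the forks back. An invalid fork joins two trees that meet no other fork, so its
component is a tree. The tree for $(K,v)$ meets exactly three forks, one for each edge
at~$v$. Hence the component of~$\Delta$ that contains the forks for~$K$ is a
subdivision of~$K$ with pendant trees. We can compute this subdivision from~$K$ in
PTIME by running the machine. This shows that $\spin(\calK)$ reduces to
$\spin(\Delta)$.

Conversely, we treat each connected component of the input separately. If it has no
valid fork, then it has at most one cycle, and we evaluate it directly. Otherwise, we
read $K$ from the fork. We add the missing part of the subdivision, with all-ones
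matrices and weights $(\frac12,\frac12)$, which preserves the partition function.
Summing out the vertices of degree one, and then those of degree two, leaves a system
on~$K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Take the machine of Lemma~\ref{lem:stacks}. The \emph{trie} of a set of words is the
downward tree whose nodes are their prefixes. For a configuration $c=(q,u,v)$, let
$\tau(c)$ be the trie of the two words $\$uq$ and $\$vq$, where $\$$ is a new label.
For a transition $e$ from $c$ to~$c'$, let $\tau(e)$ be the trie of the four words for
$c$ and~$c'$. Let $\calG$ consist of the trees obtained by merging the roots of any
number of trees $\tau(c)$, and define $\calH$ in the same way from the trees $\tau(e)$.
Both classes are regular. Indeed, below its $\$$-edge, a tree $\tau(e)$ consists of two
paths with arbitrary stack contents, which end in two bounded trees determined by the
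rule.

A homomorphism must preserve the root, because $\$$ occurs only there. So $\tau(c'')$
maps to $\tau(e)$ iff its two words are in the trie $\tau(e)$, and the homomorphism is
then unique. As the two endpoints of~$e$ have different states, this happens iff $c''$
is one of them. Say that a copy of $\tau(e)$ \emph{covers} an endpoint~$c$ if all edges
of $\tau(c)$ are kept in it. A query built from a set $V$ of configurations holds iff
all of them are covered. By inclusion--exclusion, its probability is
\[
  \sum_{V'\subseteq V}(-1)^{|V'|}\prod_{e}\Pr(e\text{ covers no element of }V'),
\]
where $e$ ranges over the copies in the instance. This is a partition function on a
subgraph of~$\Delta$, with weight $(1,-1)$ on~$V$ and $(1,0)$ elsewhere, and we can
compute its matrices in PTIME. So $\phom(\calG,\calH)$ reduces to $\spin(\Delta)$.

Conversely, given a system on a finite subgraph of~$\Delta$, we build the query from
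its vertices and the instance from its edges. In each $\tau(e)$, we give probability
$a$ to the $\$$-edge, probability $b$ to one edge labeled by the state of~$c$, and
probability $b'$ to one edge labeled by the state of~$c'$. The other edges are certain.
The matrix of~$e$ in the formula above is then
\[
  \begin{pmatrix}1&1-y\\1-x&1-x-y+z\end{pmatrix},\qquad\text{where }\ x=ab,\quad y=ab',\quad z=abb'.
\]
Let $J$ be this matrix for $a=b=b'=\frac12$. Any matrix, once divided by a nonzero
top-left entry, has this form for unique $x,y,z$. If it is close enough to~$J$, then
$a=xy/z$, $b=z/y$, and $b'=z/x$ are rationals in $[0,1]$. So we can realize all matrices
near~$J$ up to a scalar, and we conclude by Lemma~\ref{lem:interp} with $\eta=-1$.
\end{proof}

We can now apply Ladner's method~\cite{Lad75} to the class~$\calK$, while the classes
of trees remain regular.

\begin{corollary}\label{cor:trees}
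Assume $\mathrm{FP}\neq\#\mathrm{P}$. There are regular classes $\calG$ and $\calH$ of
labeled downward trees such that $\phom(\calG,\calH)$ is neither in PTIME nor \#P-hard.
Moreover, it is undecidable whether $\phom(\calG,\calH)$ is in PTIME for two given such
classes.
\end{corollary}
\begin{proof}
If $\calK$ is finite, then $\spin(\calK)$ is in PTIME. If $\calK$ contains all but
finitely many connected cubic graphs, then $\spin(\calK)$ is \#P-hard, because counting
independent sets in cubic graphs is \#P-hard~\cite{Gre00}. For undecidability, given a
Turing machine, we put $K$ in~$\calK$ iff the machine halts within $|V(K)|$ steps.

For the first claim, enumerate the polynomially clocked oracle machines
$A_0,A_1,\ldots$ We define a nondecreasing function~$g$ with $g(0)=0$, and we put $K$
in~$\calK$ iff $g(|V(K)|)$ is even. To compute $g(n+1)$ from $g(0),\ldots,g(n)$, we go
through all inputs in order, for a total of $n$ steps, evaluating everything by brute
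force.
\begin{itemize}
\item If $g(n)=2i$, we look for an input on which $A_i$, with a trivial oracle, does not
compute $\spin(\calK)$.
\item If $g(n)=2i+1$, we look for an input on which $A_i$, with oracle $\spin(\calK)$,
does not compute \#SAT.
\end{itemize}
We set $g(n+1)=g(n)+1$ if we find one, and $g(n+1)=g(n)$ otherwise. The search only
meets graphs with at most $n$ vertices, so $g$ is well defined and $\calK$ is in PTIME.

Suppose that $g$ is eventually constant, so that the input sought does not exist. If the
final value is even, then $\spin(\calK)$ is \#P-hard and is computed by some~$A_i$. If it
is odd, then $\calK$ is finite and \#SAT reduces to $\spin(\calK)$. Both contradict the
assumption. So every search eventually succeeds, and $\spin(\calK)$ is neither in PTIME
nor \#P-hard. Theorem~\ref{thm:trees} concludes the proof.
\end{proof}

\section{One-Way Paths}\label{sec:words}

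Section~\ref{sec:ternary} used ternary facts, and Section~\ref{sec:trees} used branching
and a restriction on queries. We last show that there is a dichotomy for unrestricted
queries on one-way paths. In this section, all tiles have the form $R(\tin,\tout)$.

\begin{theorem}\label{thm:words}
Let $L$ be a language of one-way paths that is regular or closed under factors. If $L$
is contained in a periodic language, then $\phom(\All,\U L)$ is in PTIME. Otherwise, it
is \#P-hard, even for queries that are unions of one-way paths; when $L$ is not regular,
the reduction uses polynomial advice. For regular~$L$, we can decide which case holds.
\end{theorem}

For example, the problem is tractable for $SR^*S$ and \#P-hard for $R^*S^*$.

\subsection{Tractability}

\begin{proposition}\label{prp:periodic}
If $L$ is a periodic language of one-way paths, then its words have a bounded number of
distinct factors of each length, and $\phom(\All,\U L)$ is in PTIME.
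\end{proposition}
\begin{proof}
Write $L=\bigcup_iu_ip_i^*w_i$, and let $c=\max_i(|u_i|+|w_i|)$. Call a word
\emph{two-ended} if it is not one-ended. An occurrence of a two-ended word~$q$ in
$z=u_ip_i^mw_i$ must overlap both $u_i$ and~$w_i$. So $z$ has at most $c^2$ such
occurrences, and $|z|-c\leq|q|\leq|z|$. As $L$ has a bounded number of words of each
length, it has a bounded number of two-ended factors of each length. The same holds for
one-ended factors, which lie on finitely many chains.

As in~\cite{AMS17}, we use levels to simplify the query. If a connected query maps to a
one-way path, then its variables have levels, unique up to a shift, such that each atom
goes from a level to the next, and all atoms leaving a level have the same label. We
check this in PTIME for each component, and return~$0$ if it fails. Otherwise, the
component holds iff the word of these labels survives. So the query asks that all words
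in some set survive.

We process the paths of the instance by nondecreasing length. When we reach
length~$\ell$, the two-ended query words shorter than $\ell-c$ cannot occur any more, so
we discard the worlds in which one of them has not survived. Over the remaining worlds,
we maintain the joint distribution of the profile and of the set of surviving two-ended
words with length in $[\ell-c,\ell]$. There are polynomially many states, and
Lemma~\ref{lem:profile} lets us add one path in PTIME. At the end, we check the remaining
two-ended query words, and read the one-ended ones from the profile.
\end{proof}

\subsection{Hardness}

A \emph{$k$-witness} is a word of length $m+k-1$, for some $m\geq k$, whose $k$ factors of
length~$m$ are pairwise distinct. We call these factors its \emph{windows}. The next
lemma is a variant of known results on languages with few words or
factors~\cite{ER82,Sha94}.

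\begin{lemma}\label{lem:witness}
If $L$ is not contained in a periodic language, then for every $k\geq2$, some word of~$L$
has a factor of length $O(k)$ that is a $k$-witness. If $L$ is regular, then this
hypothesis is decidable, and such a word of~$L$ can be computed in time $k^{O(1)}$.
\end{lemma}
\begin{proof}
Suppose that, for some~$k$, no factor is a $k$-witness with $m=3k$. Let $z\in L$ have
length at least $4k-1$, and let $z'$ be $z$ without its first and last $k-1$ letters.
Every factor of~$z'$ of length $2k+1$ lies in all windows of a factor of~$z$ of length
$4k-1$. Two of these windows are equal, so it has a period less than~$k$.

We claim that the period $\delta<k$ of the first such factor extends to all of~$z'$.
Assume that it holds up to position $\ell\geq2k+1$, and let $\delta'<k$ be a period of the
factor of length $2k+1$ that ends at position $\ell+1$. Then
\[
  z'_{\ell+1}=z'_{\ell+1-\delta'}=z'_{\ell+1-\delta'-\delta}=z'_{\ell+1-\delta},
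\]
which proves the claim. So $L$ is contained in the union of the languages $up^*w$ with
$|u|,|p|,|w|\leq4k$, a contradiction.

Now let $L$ be given by a deterministic automaton in which every state lies on an
accepting run. We test whether some state lies on a cycle with label~$p$, and has a
transition on a letter~$a$, different from the first letter of~$p$, after which a cycle is
reachable. If not, a run that leaves a cycle never meets a cycle again, so $L$ is
contained in a periodic language.

If so, we can compute a word of~$L$ of length $O(k)$ that contains $p^{k+1}a$ followed by
at least $k-1$ letters. Take the factor formed by this letter~$a$, the $|p|+k-1$ letters
before it, and the $k-1$ letters after it, and let $m=|p|+k$. In each window, this
letter~$a$ is the first letter that differs from the one $|p|$ positions earlier. Its
position is different in each window, so we have a $k$-witness. In particular, $L$ is not
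contained in a periodic language, by Proposition~\ref{prp:periodic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:words}]
Only hardness remains. We reduce from computing the permanent of a $k\times k$ matrix
$(a_{c,l})$ with entries in $\{0,1\}$, which is \#P-hard~\cite{Val79}. We can assume that
$k\geq2$ and that no row is zero. Take a word of~$L$ of polynomial length that contains a
$k$-witness. We compute it by Lemma~\ref{lem:witness} if $L$ is regular. If $L$ is closed
under factors, the witness itself is such a word, and we take it as advice.

The query is the disjoint union of the $k$ windows. The instance consists of $k$ copies of
the word, where the facts outside the witness have probability~$0$. Number the facts of the
witness from $1$ to $m+k-1$, so that window~$i$ consists of the facts $i,\ldots,i+m-1$. As
the windows are distinct, the query holds iff each of them is entirely kept in some copy.

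In one copy, let $l$ be the least $i\in\{1,\ldots,k\}$ such that the facts $i,\ldots,k-1$
are kept. Let $r$ be the greatest $i\in\{1,\ldots,k\}$ such that the facts
$m+1,\ldots,m+i-1$ are kept. These two variables are independent, and we can give them any
rational distributions. For~$l$, we keep fact $i<k$ with probability
$\Pr(l\leq i)/\Pr(l\leq i+1)$, reading $0/0$ as~$0$, and $r$ is symmetric. We make the facts
$k+1,\ldots,m$ certain. The set of kept windows is then the interval $[l,r]$ if fact~$k$ is
kept and $l\leq r$, and it is empty otherwise.

Let $x,t>0$ be rational, and let
\[
  A_c=\sum_la_{c,l}\,t^{-l},\qquad B=\sum_rt^r,\qquad s_c=\sum_{l\leq r}a_{c,l}\,t^{r-l}.
\]
In copy~$c$, we give the value $l$ probability $a_{c,l}t^{-l}/A_c$, the value $r$ probability
$t^r/B$, and fact~$k$ probability $xA_cB/(1+xs_c)$. This is possible whenever
$x\leq1/(A_cB)$ for all~$c$. Each non-empty interval $[l,r]$ then has probability
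$x\,a_{c,l}\,t^{r-l}/(1+xs_c)$, and the empty set has probability $1/(1+xs_c)$.

Hence the probability of the query, multiplied by $\prod_c(1+xs_c)$, is a polynomial of
degree at most $k$ in~$x$ and at most $k^2$ in~$t$. We recover it by interpolation, using
$t=1,\ldots,k^2+1$ and, for each~$t$, using $k+1$ small values of~$x$. The monomial $x^kt^0$
collects the outcomes in which each of the $k$ copies keeps exactly one window, and all $k$
windows are kept. Its coefficient is the permanent.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have studied whether the classification of~\cite{AMS17} extends to a dichotomy for all
regular classes. For arbitrary queries on unions of one-way paths, it does
(Theorem~\ref{thm:words}). In general, it does not:
\begin{itemize}
\item under ETH, arbitrary queries on periodic paths of arity three realize each complexity
$2^{\Theta(\log^dn)}$ (Theorem~\ref{thm:hierarchy});
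\item if $\mathrm{FP}\neq\#\mathrm{P}$, some pair of regular classes of downward trees has
intermediate complexity (Corollary~\ref{cor:trees});
\item if $\mathrm{FP}\neq\#\mathrm{P}$, tractability is undecidable in both settings
(Theorem~\ref{thm:undec} and Corollary~\ref{cor:trees}).
\end{itemize}
In all these settings, non-probabilistic evaluation is tractable in combined complexity, and
probabilistic evaluation is tractable in data complexity, because the instances have bounded
treewidth~\cite{ABS15}. Intermediate complexity appears only when the query varies and the
facts are uncertain at the same time.

\paragraph*{Future work.}
Our results do not settle the case of \emph{unrestricted} queries on regular classes of
\emph{binary} two-way paths or polytrees. Section~\ref{sec:ternary} relies on a single fact
carrying both an edge and a loop, and we do not know how to imitate this with independent
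binary facts. A dichotomy in that case would distinguish probabilistic evaluation from CSP,
where digraphs capture all templates~\cite{FV98}. We also do not know whether a dichotomy for
periodic paths of arity three can be excluded assuming only $\mathrm{FP}\neq\#\mathrm{P}$.
Last, our reductions interpolate over the probabilities, so they do not cover approximate
evaluation, or the case where all probabilities are~$1/2$.

\appendix
\section{Proof of the Wiring Lemma}\label{apx:wiring}

We give a proof of Lemma~\ref{lem:wiring}, in the spirit of~\cite{BBKMZ20}, that makes the
running time apparent. Let $k=\lceil(2m)^{1/d}\rceil$, and fix a Hamiltonian path of the grid
$\{0,\ldots,k-1\}^d$. We place one token per half-edge on the cells of this grid, in two ways.
In the initial placement, the tokens of each vertex are consecutive along the Hamiltonian
path. In the final placement, the two tokens of each edge are consecutive.

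Any permutation of the cells is a product of $2d-1$ permutations, each of which only moves
tokens within the lines of one direction. This is the standard routing scheme for Cartesian
products~\cite{ACG94}, and it is computed in PTIME by edge-coloring regular bipartite
multigraphs. Each of these permutations is realized by $k$ rounds of odd--even transposition
sort. So we can go from the initial to the final placement in $O(k)$ rounds of disjoint swaps
between adjacent cells.

We represent cell $u$ by the point~$2u$, and use the last coordinate of the
$(d+1)$-dimensional grid as time, with three layers per round. A token that is not swapped goes
straight through these layers. Let $e_1,\ldots,e_d$ be the unit vectors. To swap the cells $u$
and $u+e_i$, we choose $j\neq i$ and proceed as follows.
\begin{itemize}
\item In the first layer, the token at $2u$ steps to $2u+e_j$.
\item In the second layer, it moves straight to $2u+e_j+2e_i$, while the other token moves
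straight from $2u+2e_i$ to~$2u$.
\item In the third layer, the first token steps to $2u+2e_i$.
\end{itemize}
The two traces are disjoint, and they stay within the blocks $2u+\{0,1\}^d$ and
$2(u+e_i)+\{0,1\}^d$. So all tokens trace disjoint paths. In an additional first layer, we join
the consecutive tokens of each vertex through the midpoints between them. In an additional last
layer, we join the two tokens of each edge in the same way. This gives a model of the graph in a
grid of side $O(k)$.\qed

\end{document}
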